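# The Highest Possible Elo Rating in a Round Robin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose you run a league of $n$ players. Everyone starts with the same Elo rating, every pair must meet exactly $\mu$ times, and ratings update after each of the $k=\mu\binom n2$ games. Left alone, the stronger player always wins. You choose the order of the games, and you can afford to rig $b$ of them. How high can you push someone's rating? For the standard Elo system and $\mu\le n$, the answer is $\Theta\big(k^{1/4}+(kb)^{1/6}\big)$. The same holds for any pot function whose tail is $O(z^{-p})$ for some $p>4$. In particular there is a phase transition at $b=\sqrt k$, below which rigging gains only a constant factor. For a single round robin the answer is $\Theta(n^{1/2})$ with honest results and $\Theta(n^{2/3})$ when every game is for sale. For the standard system we also determine the answer, up to constant factors, for all larger $\mu$.

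## 1 Introduction

An Elo system [4] is specified by a *pot function*: a non-negative, non-decreasing function $\sigma$ with $\sigma(z)+\sigma(-z)=1$. When a player rated $r$ beats a player rated $r'$, the loser pays the winner $\sigma(r'-r)$ points. When they draw and $r\le r'$, the player rated $r'$ pays the other $\sigma(r'-r)-\frac12$ points. Ratings may be fractional or negative. The *standard* system uses the logistic function $\sigma(z)=1/(1+e^{-cz})$ for a constant $c>0$.

Shah [7] asked how high a rating can get when $n$ initially equal players play $k$ rigged games. For the standard system he showed that the answer is $\min(n,k^{1/3})$ up to logarithmic factors. His strategy takes about $k^{1/3}$ players and keeps pairing two of them with equal ratings, so an average pair meets about $k^{1/3}$ times.

The organizer of a league has much less freedom. The list of games is fixed in advance, and the players try to win unless they are paid not to. The organizer does control the calendar, however, and Elo ratings depend on the order of the games. This suggests a question that does not seem to have been asked: **if you choose the order of a round robin and rig $b$ of its games, while the stronger player wins all the others, how high can a rating get?**

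### 1.1 Setting and results

There are $n\ge2$ players, numbered $1,\dots,n$ from weakest to strongest, and all start with rating $0$. A *season* is a sequence of games in which every pair meets exactly $\mu\ge1$ times. It has $k=\mu\binom n2$ games, and ratings update after each one. A game is *honest* if the stronger player wins. Any other game, including a draw, is *rigged*.

For $0\le b\le k$, let $R(n,\mu,b)$ be the highest rating a player can hold at the end of a season with at most $b$ rigged games. The answer is expressed in terms of
$$F=k^{1/4}+(kb)^{1/6}.$$

**Theorem 1.1.** *The following hold for all $n\ge2$, $\mu\ge1$ and $0\le b\le k$, with constants depending only on $\sigma$.*

1. *For every pot function, $R(n,\mu,b)\ge\min(n,F)/1800$.*
2. *Suppose that*
$$\sigma(-z)=O(z^{-p})\ \text{ as } z\to\infty,\quad\text{for some } p>4.\tag{1}$$
*Then $R(n,\mu,b)=O(F)$. In particular, if also $\mu\le n$, then*
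$$R(n,\mu,b)=\Theta\big(k^{1/4}+(kb)^{1/6}\big).$$
3. *For the standard system, with no restriction on $\mu$,*
$$R(n,\mu,b)=\Theta\big(n\log(1+F/n)\big).$$

*Proof.* The lower bounds are Theorems 3.5 and 3.6, and the upper bounds are Theorem 4.5. For the last claim of part 2, note that $F\le2k^{1/3}\le2n$ when $\mu\le n$. ∎

Condition (1) covers the logistic, Gaussian and uniform pot functions. Table 1 shows what the theorem says for a single round robin.

| Rigged games | Highest rating |
|---|---|
| $0\le b\le n$ | $\Theta(n^{1/2})$ |
| $n\le b\le\binom n2$ | $\Theta(n^{1/3}b^{1/6})$ |
| $b=\binom n2$ | $\Theta(n^{2/3})$ |

*Table 1: the case $\mu=1$, for pot functions satisfying (1).*

The last row has order $k^{1/3}$, so a ban on rematches does not lower Shah's exponent. It does force the use of many more players: a rating of $r$ takes order $r^{3/2}$ of them instead of order $r$. If the results must also be honest, it takes order $r^2$.

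For a single round robin in the standard system, the upper bound of [7] is $O(n^{2/3}\log^{1/3}n)$ whatever the value of $b$. The strategies of [7] do not apply, since they use rematches. The other closely related works are those of Bansal, Prabhu, Singla and Sundaram on carpooling [3] and of Hopkins, McConville and Propp on labeled chip-firing [5].

The rest of the paper has four sections.

- Section 2 gives a short strategy for an honest single round robin.
- Section 3 extends it to all $\mu$ and $b$.
- Section 4 proves the upper bounds.
- Section 5 lists open questions and explains the connection to [3] and [5].

## 2 Case of $\mu=1$ and $b=0$

Call a sequence of games *level* if each game is between two equally rated players and none is drawn. Since $\sigma(0)=\frac12$, a level sequence has the same effect for every pot function. We say that a player rated $x/2$ is *on level $x$*. Each game moves the winner up one level and the loser down one.

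Our strategies will raise the rating of player $n$ using only some of the season's games. This is enough. The remaining games can be played honestly afterwards, and an honest game never lowers the rating of player $n$.

**Theorem 2.1.** *For every pot function, $R(n,1,0)\ge\sqrt{n/2}-\frac32$.*

*Proof.* Let $m$ be the largest integer with $m(m+1)/2\le n$, so that $m\ge\sqrt{2n}-2$. Divide the strongest $m(m+1)/2$ players into groups $G_1,\dots,G_m$ of increasing strength, with $|G_j|=j$. We show by induction that $G_j$ can be placed on levels $0,\dots,j-1$ before any stronger group has played. This is trivial for $j=1$.

Given such a placement, the strongest member of $G_{j+1}$ beats the members of $G_j$ on levels $0,1,\dots,j-1$ in turn. That player arrives on level $j$, and $G_j$ now occupies levels $-1,\dots,j-2$. The next member of $G_{j+1}$ climbs to level $j-1$ in the same way, and so on. The last member stays on level $0$.

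Every game is honest, no pair meets twice, and player $n$ finishes on level $m-1$. ∎

One can picture a ladder that is handed from group to group and gains a rung each time. The strategy stops when it runs out of stronger groups. Rigging will let us hand the ladder back to a weaker group, and rematches will let us space the rungs farther apart.

## 3 Lower bound for general $\mu$ and $b$

Through Theorem 3.5, all sequences of games are level. We first show how to move many players as one. A *run* of length $J$ is a set of $J$ players on $J$ consecutive levels, with stronger players on higher levels.

**Lemma 3.1.** *Let $X$ and $Y$ be disjoint runs of length $J$ that share a level, with $X$ no lower than $Y$. There is a sequence of games that raises each member of $X$ by one level and lowers each member of $Y$ by one level. Exactly $J$ of these games are between $X$ and $Y$, and $X$ wins all of them. The others are honest games between neighbors in the same run. No pair meets more than $J$ times.*

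*Proof.* List $X$ from the bottom up as $x_1,\dots,x_J$, and list $Y$ from the top down as $y_1,\dots,y_J$. If the runs share $s$ levels, then $x_i$ is level with $y_{s+1-i}$ for $i\le s$. For $j=J,J-1,\dots,s+1$, play the following games.

- First $x_1$ beats $y_s$.
- Then $x_2$ beats $x_1$, $x_3$ beats $x_2$, and so on until $x_j$ beats $x_{j-1}$.
- Then $y_s$ beats $y_{s+1}$, $y_{s+1}$ beats $y_{s+2}$, and so on until $y_{j-1}$ beats $y_j$.

Each game is between players on the same level. The net effect of step $j$ is to raise $x_j$ and lower $y_j$ by one. Finally, let $x_i$ beat $y_{s+1-i}$ for each $i\le s$.

There are $(J-s)+s=J$ games between the runs, and each pair meets at most $J-s+1\le J$ times. ∎

From now on $J=2h-1$ is odd.

**Lemma 3.2.** *Any $J$ players on level $0$ can be turned into a run on levels $-(h-1),\dots,h-1$ by honest games, with no pair meeting more than $J^2$ times.*

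*Proof.* Suppose that for some $0\le j<h-1$, the $j$ strongest form a run on levels $1,\dots,j$, the $j$ weakest form a run on levels $-j,\dots,-1$, and the rest are on level $0$. Add the strongest player on level $0$ to the upper run and the weakest to the lower run. Lemma 3.1 then gives the same arrangement with $j+1$ in place of $j$, using only honest games. We need $h-1$ such steps, and each uses a pair at most $J$ times. ∎

### Teams and matches

A *group* is a set of $JN$ players of consecutive strengths. It is divided into $J$ *classes* of $N$ consecutive players, numbered $-(h-1),\dots,h-1$ in order of strength. A *team on floor $y$* consists of one player from each class of a group, with the player of class $i$ on level $hy+i$. Every team is a run.

Using Lemma 3.2, we begin by arranging each group into $N$ teams on floor $0$. We split each of these teams into an *even half* and an *odd half* according to the parity of the classes. The halves stay fixed from then on, but the teams do not: any even half and any odd half from the same group and on the same floor form a team. When $J=1$, the odd halves are empty and serve only as placeholders.

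In a *match*, two teams on the same floor perform the sequence of Lemma 3.1 a total of $h$ times. This is possible because after $j\le h-1$ repetitions they still share $J-2j\ge1$ levels. The winning team goes up one floor and the losing team goes down one. Lemma 3.1 gives two properties of a match.

- **(M1)** No pair meets more than $J^2$ times, and two members of the same half never meet.
- **(M2)** At most $J^2$ games are rigged. None are rigged if the winners belong to a stronger group than the losers.

A match uses up games between teammates, so we cannot afford to keep a team together. The next lemma hands over a ladder while giving each half a new partner in every match.

A *ladder* with base $\beta$, top $\tau\ge\beta$ and width $W$ consists of $W$ even halves and $W$ odd halves from one group. Exactly three of each kind are on each of the floors $\beta,\dots,\tau-1$. The remaining $W-3(\tau-\beta)\ge1$ of each kind are on floor $\tau$.

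**Lemma 3.3 (Handover).** *Suppose group $A$ has a ladder with base $\beta$, top $\tau$ and width $W$, and another group $B$ has $W$ teams on floor $\beta$. There is a sequence of at most $W(\tau-\beta+1)$ matches, each won by a team of $B$ against a team of $A$, after which*

- *the halves in the ladder of $A$ are all on floor $\beta-1$, and*
- *the halves in the $W$ teams of $B$ form a ladder with base $\beta+1$, top $\tau+1$ and width $W$.*

*No two halves appear together in more than one of these matches, whether as teammates or as opponents.*

*Proof.* Shift floors so that $\beta=0$. Sort the halves involved into four families $a=0,1,2,3$. These are, in order, the even halves of $B$, the odd halves of $B$, the even halves of $A$ and the odd halves of $A$. For $0\le y\le\tau$, put
$$U_a(y)=\{i+ay:\ 1\le i\le W-3y\}.$$
Then $U_a(0)=\{1,\dots,W\}$. Because $0\le a\le3$, the set $U_a(y+1)$ is obtained from $U_a(y)$ by deleting three elements. Number the halves of each family from $1$ to $W$. For $a=2,3$, do this so that the halves on floor $y$ or above are exactly those numbered by $U_a(y)$.

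There is one match $(y,i)$ for each $0\le y\le\tau$ and $1\le i\le W-3y$. It takes place on floor $y$, and it uses half number $i+ay$ from each family $a$. The matches are played in increasing order of $2i+3y$, with ties broken arbitrarily.

We check that every half is on the right floor when it is needed. Fix half $u$ of family $a$, and let $y^*$ be the largest $y$ with $u\in U_a(y)$. Its matches are $(y,u-ay)$ for $0\le y\le y^*$, and for these
$$2i+3y=2u+(3-2a)y.$$
If $a\le1$, this is strictly increasing in $y$. The half starts on floor $0$, wins on floors $0,1,\dots,y^*$ in that order, and ends on floor $y^*+1$. If $a\ge2$, it is strictly decreasing. The half starts on floor $y^*$, loses on floors $y^*,\dots,0$ in that order, and ends on floor $-1$. So the schedule is valid and has the stated outcome.

Two halves from the same family never share a match. For $a\ne a'$, the numbers $i+ay$ and $i+a'y$ determine $(y,i)$. This proves the last claim. ∎

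We now pass a ladder many times around a collection of groups.

**Lemma 3.4.** *Let $J$ be odd, let $q$ be an odd prime, and let $\nu\ge1$ and $1\le S\le(q-1)/2$ be integers. Put $H=J\nu Sq$ and suppose $n\ge10Hq$. Then some level sequence takes player $n$ to level at least $H/3$ and has the following properties.*

1. *No pair meets more than $4\nu SJ^2$ times. If $J=1$, no pair meets more than $\nu$ times.*
2. *At most $11\nu S^2H^2$ games are rigged. If $\nu=S=1$, none are.*

*Proof.* Put $P=\nu S$ and $N=10Pq$. Divide the strongest $qJN=10Hq$ players into groups $G_0,\dots,G_{q-1}$ of increasing strength. Arrange each group into $N$ teams on floor $0$.

*The route.* The ladder makes $P$ *passes*, numbered $0,\dots,P-1$. Each pass has a *stride* $s\in\{1,\dots,S\}$, and each stride is used $\nu$ times. A pass with stride $s$ that starts at $G_a$ hands the ladder along
$$G_a,\ G_{a+s},\ \dots,\ G_{a+(q-1)s},$$
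with indices taken mod $q$. Since $q$ is prime, it visits every group once. Each pass starts where the previous one ended. We choose the very first group so that the last pass ends at $G_{q-1}$.

*The invariant.* Put $W_j=N-9(j+1)$. At the start of pass $j$, the first group of the pass will hold a ladder with base $-j$, top $j(q-1)$ and width $W_j$. Every other group will have $W_j+9$ teams available on floor $-j$. This holds for $j=0$. Teams that are *retired* below play no further part in the construction.

Each step of pass $j$ applies Lemma 3.3. The receiving group then adds three of its nine spare teams to the ladder as floor $-j$, and retires three teams from the top floor. This restores the base to $-j$ and the width to $W_j$, while the top has risen by one. The giving group is left with $W_j=W_{j+1}+9$ teams on floor $-j-1$.

At the end of the pass, the last group holds the ladder and has six spare teams on floor $-j$. If another pass follows, these six teams play three disjoint *extra matches*. The losers join the ladder as floor $-j-1$. The winners retire, as do twelve teams from the top floor. The width becomes $W_j+3-12=W_{j+1}$, which restores the invariant.

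Every ladder above has $\tau-\beta<Pq$ and width at least $N-9P\ge7Pq$. So the top floor never runs out of teams.

*The final level.* The last ladder belongs to $G_{q-1}$ and has top $P(q-1)$. Some player in its strongest class is therefore on level at least $hP(q-1)\ge H/3$. We may permute the roles within that class so that this is player $n$. Indeed, members of one class meet only as opponents in extra matches, and we count all such games as rigged below.

*Rematches.* Two different groups are consecutive in a pass only if their indices differ by $\pm s$ mod $q$. This determines $s$, because $s\le(q-1)/2$. So the two groups share at most $\nu$ handovers. By Lemma 3.3 and (M1), two players in different groups meet at most $\nu J^2$ times.

Two players in the same group meet at most $J^2$ times during the initial arrangement. In each pass, they meet at most $J^2$ times in each of at most two handovers, and at most $J^2$ times in the extra matches. The total is at most $(3P+1)J^2\le4\nu SJ^2$. If $J=1$, they can meet only in an extra match. The winner then retires, so they meet at most once.

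*Rigged games.* A pass with stride $s$ hands the ladder to a weaker group at most $s\le S$ times. A handover has at most $NPq=10P^2q^2$ matches. By (M2), the number of rigged games is at most
$$P\,(10SP^2q^2+3)\,J^2\le11PSH^2=11\nu S^2H^2.$$
If $\nu=S=1$, the only pass is $G_0,G_1,\dots,G_{q-1}$ and there are no extra matches, so every game is honest. ∎

It remains to choose the parameters.

**Theorem 3.5.** *There is a level sequence, with at most $\mu$ games between any pair and at most $b$ rigged games, that takes player $n$ to level at least $\min(n,F)/900$. Hence $R(n,\mu,b)\ge\min(n,F)/1800$ for every pot function.*

*Proof.* Put $X=\min(n,F)/100$. If $X<3$, a single win by player $n$ suffices. Otherwise let $Q=\min(X,n/(10X))$, so that $Q\ge3$. Let $q$ be the largest prime not exceeding $Q$. Then $q$ is odd, and $q\ge Q/2$ by Bertrand's postulate.

Put $u=X/q\ge1$. We will choose $J,\nu,S$ with
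$$u/3\le J\nu S\le u.\tag{2}$$
Then $X/3\le H\le X$ and $10Hq\le n$, so Lemma 3.4 reaches level $X/9$, as required. In each case below, (2) follows from the choice of parameters, and we check the limits on rematches and rigged games.

**Case $u\le\max(2,\sqrt\mu/2)$.** Take $\nu=S=1$, and let $J$ be the largest odd integer not exceeding $u$. No game is rigged. Either $J=1$ or $4J^2\le\mu$, so no pair meets more than $\mu$ times.

In the other cases $u>2$ and $u>\sqrt\mu/2$. The first inequality rules out $Q=X$. Thus $q\ge n/(20X)$ and $u\le20X^2/n$. If $X\le k^{1/4}/50$, then $k\le\mu n^2$ would give $u\le\sqrt\mu/125$, a contradiction. Since $X\le F/100$, it follows that $X\le(kb)^{1/6}/50$. Using $b\le k\le\mu n^2$, we obtain
$$uX\le\frac{20X^3}{n}\le\frac{\sqrt{\mu b}}{6250},\qquad \frac uq\le\frac{400X^3}{n^2}\le\frac{\mu}{300}.\tag{3}$$
By the first of these, $11\nu S^2H^2\le b$ whenever $\nu S^2\le12u^2/\mu$.

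**Case $\max(2,\sqrt\mu/2)<u\le\mu$.** Let $J$ be the largest odd integer not exceeding $\max(1,\mu/(4u))$. Then $\mu/(12u)\le J\le u$. Take $S=1$ and $\nu=\lfloor u/J\rfloor$, so that $\nu S^2\le12u^2/\mu$. If $J=1$, a pair meets at most $\nu\le\mu$ times. Otherwise it meets at most $4\nu J^2\le4uJ\le\mu$ times.

**Case $u>\max(2,\mu)$.** Take $J=1$, $\nu=\mu$ and $S=\lfloor u/\mu\rfloor$. By (3), $S\le q/300\le(q-1)/2$. A pair meets at most $\mu$ times, and $\nu S^2\le u^2/\mu$. ∎

When $F>n$, this strategy has games and money left over. They can be spent on stretching the levels.

**Theorem 3.6.** *For the standard system, $R(n,\mu,b)=\Omega(n\log(1+F/n))$.*

*Proof.* By Theorem 3.5 we may assume $F>n$. Put $t=\lfloor F/n\rfloor$. Then $t^3\le8k/n^3\le2\mu$, which implies $t\le\mu$. Define
$$\mu'=\lfloor\mu/t\rfloor,\qquad k'=\mu'\tbinom n2,\qquad b'=\min(\lfloor b/t\rfloor,k'),$$
and let $F'$ be the corresponding value of $F$. We have $k\le2tk'$, and either $b\le2tb'$ or $b<t$. In both cases $F\le4tF'$, so $F'\ge n/4$. Theorem 3.5, applied with $\mu'$ and $b'$, gives a sequence taking player $n$ to level at least $n/3600$.

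Replace each game of that sequence by $t$ consecutive games with the same result. This respects the limits $\mu$ and $b$. Between two initially equal players, $t$ consecutive wins transfer $a_t$ points, where $a_0=0$ and $a_{j+1}=a_j+\sigma(-2a_j)$. This is the two-player recurrence of [7]. By induction, a player on level $x$ in the old sequence has rating $xa_t$ in the new one. Finally,
$$e^{2ca_{j+1}}\ge e^{2ca_j}\Big(1+\frac{2c}{1+e^{2ca_j}}\Big)\ge e^{2ca_j}+c,$$
so $a_t\ge\log(1+ct)/(2c)=\Omega(\log(1+F/n))$. ∎

## 4 Upper bound for general $\mu$ and $b$

In this section $\sigma$ satisfies (1), and $C$ denotes a constant depending only on $\sigma$ that may change from line to line. Fix a season with at most $b$ rigged games, and write $x_+=\max(x,0)$.

The idea is that honest games carry points only from weaker players to stronger ones. A round robin has few games between players of similar strength, so most honest games carry their points a long way. Only a rigged game can carry them back. This limits how much can be exchanged among highly rated players. We then show that a high rating requires a large amount of such exchange.

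In each game, some player $w$ receives $t\in[0,1]$ points from some player $\ell$. Here $w$ is the winner or, in a draw, a player with the lower rating. Let $y$ be the value of $r_w-r_\ell$ *after* the game. For an honest game, also put $d=(w-\ell)/n>0$. In sums over games, $t$, $y$ and $d$ refer to the game being summed.

Before the game the rating difference was $y-2t\ge y-2$, so $t\le\sigma(2-y)$. For $g\ge0$ define
$$\varepsilon(g)=\sup_y\,\sigma(2-y)(y-g)_+,\qquad I(g)=\int_g^\infty\varepsilon(x)\,\mathrm dx,\qquad\delta(g)=\varepsilon(g)+\sqrt{I(g)}.$$
The function $\varepsilon$ is non-increasing, and every game satisfies
$$t\,(y-g)_+\le\varepsilon(g).\tag{4}$$
Condition (1) gives $\varepsilon(g)\le C(1+g)^{1-p}$ and $I(g)\le C(1+g)^{2-p}$. Therefore
$$\delta(g)\le C(1+g)^{-\gamma},\qquad\text{where }\gamma=p/2-1>1.\tag{5}$$
For the standard system, $\varepsilon(g)\le Ce^{-cg}$ and so $\delta(g)\le Ce^{-cg/2}$.

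The first lemma is the only place where the limit on rematches is used.

**Lemma 4.1.** *For all $g\ge0$ and $\lambda>0$,*
$$\sum_{\text{honest}}t\,(y-g-\lambda d)_+\le\frac{4k\,I(g)}{\lambda}.$$

*Proof.* For each $j\ge1$, at most $\mu n$ honest games have $w-\ell=j$. By (4) and the monotonicity of $\varepsilon$, the sum is at most
$$\mu n\sum_{j\ge1}\varepsilon(g+\lambda j/n)\le\mu n^2I(g)/\lambda.$$
Finally, $\mu n^2\le4k$. ∎

Fix a threshold $T\ge1$. Call a game *high* if $w$ has rating at least $T$ after it. The next lemma bounds the total distance, measured in strength, over which high honest games carry points.

**Lemma 4.2.** *The quantity $L=\sum_{\text{high honest}}t\,d$ satisfies $L\le C(k/T^2+b)$.*

*Proof.* Give each player a handicap proportional to their strength, by setting
$$s_i=r_i-Ti/n,\qquad\Phi=\tfrac12\sum_i(s_i)_+^2.$$
The potential $\Phi$ starts at $0$ and is never negative. By convexity, a game increases it by at most $t\big((s_w)_+-(s_\ell)_+\big)$, where $s_w$ and $s_\ell$ are the values after the game. There are three kinds of game.

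- In a high honest game $s_w\ge0$. The increase is at most $t(s_w-s_\ell)=t(y-Td)\le t(y-Td/2)_+-Ttd/2$.
- In any other honest game, the increase is at most $t(s_w-s_\ell)_+\le t(y-Td/2)_+$.
- In a rigged game, the increase is at most $t(y+T)_+\le\varepsilon(0)+T$.

Sum over the season and apply Lemma 4.1 with $g=0$ and $\lambda=T/2$. This gives
$$0\le\frac{8kI(0)}T-\frac{TL}2+b\,(\varepsilon(0)+T).$$
Rearranging and using $T\ge1$ proves the lemma. ∎

The amount of exchange that matters for the top rating is measured by
$$E(g)=\sum_{\text{high}}t\,(y-g)_+.$$
Inequality (4) alone gives $E(g)\le k\,\varepsilon(g)$. In a round robin, the factor $k$ can be reduced.

**Lemma 4.3.** *For all $g\ge0$,*
$$E(g)\le C\big(k/T+\sqrt{kb}\big)\,\delta(g).$$

*Proof.* For honest games use $(y-g)_+\le\lambda d+(y-g-\lambda d)_+$ and Lemma 4.1. For rigged games use (4). For every $\lambda>0$ this gives
$$E(g)\le\lambda L+4kI(g)/\lambda+b\,\varepsilon(g).$$
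Taking the infimum over $\lambda$ yields $E(g)\le4\sqrt{kL\,I(g)}+b\,\varepsilon(g)$. Now apply Lemma 4.2 and $b\le\sqrt{kb}$. ∎

Next we bound ratings in terms of $E$. Add dummy players, rated $0$ throughout, until the number of players is a power of two $n'\in[n,2n)$. For $m\le n'$, consider the highest average rating held by any $m$ players at any one moment of the season. Let $M_m$ be the larger of this number and $T$.

No rating ever exceeds $M_1$. Since ratings sum to zero, $M_{n'}=T$. The following lemma lets us pass from large $m$ to small $m$. It is a relative of the spreadness lemma of [3], as explained in Section 5.2.

**Lemma 4.4.** *For $m\le n'$,*
$$M_m\le T+\sqrt{2E(0)/m}.\tag{6}$$
*For $2m\le n'$ and every $g\ge0$,*
$$M_m\le M_{2m}+2mg+\sqrt{2E(g)/m}.\tag{7}$$

*Proof.* The sum $\sum_i(r_i-T)_+^2$ starts at $0$. By convexity, it increases by at most $2ty_+$ in a high game and does not increase in any other game. So it never exceeds $2E(0)$, and (6) follows from the Cauchy–Schwarz inequality.

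For (7), put
$$a_j=M_{2m}+(2m-j)g,\qquad A_j=a_1+\dots+a_j\qquad(1\le j\le2m),$$
with $A_0=0$. Write $x(U)=\sum_{i\in U}x_i$, and consider the polyhedron
$$\mathcal P=\{x\in\mathbb R^{n'}:\ x(U)\le A_{|U|}\text{ whenever }1\le|U|<2m\}.$$
Let $D(r)$ be the squared Euclidean distance from $r$ to $\mathcal P$. We have $D(0)=0$. We claim that $D$ increases only in high games, and then by at most $2t(y-g)_+$.

Let $r$ be the vector of ratings after a game, let $x$ be the point of $\mathcal P$ nearest to $r$, and put $v=r-x$. The function $D$ is convex and has gradient $2v$ at $r$. So the game increased $D$ by at most $2t(v_w-v_\ell)$, and we may assume $v_w>v_\ell$.

Call $U$ *tight* if $1\le|U|<2m$ and $x(U)=A_{|U|}$. The vector $v$ lies in the normal cone of $\mathcal P$ at $x$, so it is a non-negative combination of indicator vectors of tight sets. This has two consequences.

First, $x\le r$ in every coordinate. Hence for $|U|=2m$ we have $x(U)\le r(U)\le2mM_{2m}\le A_{2m}$. The inequality $x(U)\le A_{|U|}$ therefore holds for all $0\le|U|\le2m$.

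Second, since $v_w>v_\ell$, some tight set $U$ contains $w$ but not $\ell$. With $j=|U|$,
$$x_w=x(U)-x(U\setminus\{w\})\ge a_j,\qquad x_\ell=x(U\cup\{\ell\})-x(U)\le a_{j+1}=a_j-g.$$
Thus $r_w\ge x_w\ge T$, so the game is high. Moreover $v_w-v_\ell=y-(x_w-x_\ell)\le y-g$. This proves the claim.

It follows that $D\le2E(g)$ throughout the season. So at every moment, every set $U$ of $m$ players satisfies
$$r(U)=x(U)+v(U)\le A_m+\sqrt{2mE(g)}.$$
Divide by $m$ and use $A_m/m\le M_{2m}+2mg$. The right side of (7) is also at least $T$, so (7) follows. ∎

**Theorem 4.5.** *If $\sigma$ satisfies (1), no rating exceeds $CF$ at any moment of a season with at most $b$ rigged games. For the standard system, no rating exceeds $Cn\log(1+F/n)$.*

*Proof.* Take $T=k^{1/4}$. Then $k/T+\sqrt{kb}\le F^3$, so Lemma 4.3 and (5) give
$$E(g)\le CF^3(1+g)^{-\gamma}.$$
Let $m_0$ be the largest power of two not exceeding $\min(n',F)$. If $m_0=n'$, then $M_{m_0}=T\le F$. Otherwise $m_0>F/2$, and (6) gives $M_{m_0}\le CF$.

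Fix $\alpha$ with $1/\gamma<\alpha<1$. For each power of two $m<m_0$, apply (7) with $g=(F/m)^\alpha$ to get
$$M_m-M_{2m}\le2F\Big(\frac mF\Big)^{1-\alpha}+CF\Big(\frac mF\Big)^{(\alpha\gamma-1)/2}.$$
Both exponents are positive and $m\le F$. Summing the two geometric series gives $M_1\le CF$.

For the standard system this settles the case $F\le n$. If $F>n$, take $T=n$ instead. Then $k/T+\sqrt{kb}\le F^4/n+F^3\le2F^4/n$, so
$$E(g)\le C\,(F^4/n)\,e^{-cg/2}.$$
Each power of two $m<n'$ satisfies $m<n$. Apply (7) with
$$g=\frac2c\log\frac{F^4}{nm^3}\ge0.$$
For this choice $E(g)\le Cm^3$, and therefore
$$M_m-M_{2m}\le Cm\big(1+\log(F/n)+\log(n/m)\big).$$
Summing over $m$ and adding $M_{n'}=n$ gives $M_1\le Cn(1+\log(F/n))\le Cn\log(1+F/n)$. ∎

*Remark.* Some condition on the tail is necessary. Suppose player $n$ opens an honest single round robin by beating everyone else in turn. The resulting rating $r$ satisfies $r\ge(n-1)\sigma(-r)$. If $\sigma(-z)$ has order $z^{-p}$ with $0<p<1$, this gives $r=\Omega(n^{1/(p+1)})$, which is much larger than $\sqrt n$.

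*Remark.* Lemma 4.4 holds for any sequence of $k$ games. Running the first half of the last proof with $T=1$, with $E(g)\le k\varepsilon(g)$, and with $k^{1/3}$ in place of $F$ bounds all ratings by $O(k^{1/3})$ under (1). This is why the logarithm in the bound of [7] is absent from Table 1.

## 5 Discussion

### 5.1 Remaining questions

Is $p=4$ the true threshold in Theorem 1.1? We do not know the order of $R(n,\mu,b)$ for heavier tails. The threshold may depend on how large $b$ is.

One can also fix an arbitrary table of wins and losses for a single round robin, and ask for the highest rating that some order of play produces at some moment. Under (1), our results give $\Theta(n^{1/2})$ for the transitive table and $\Theta(n^{2/3})$ for the most favorable table. **Can every table of wins and losses be ordered so that someone reaches $\Omega(\sqrt n)$?**

Our strategies rely on knowing each result in advance. What can the organizer achieve if results are fair coin flips that are revealed only as the games are played? What if an adversary chooses the winners?

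### 5.2 Connection to chip-firing and carpooling

A level sequence is an instance of chip-firing on the line, studied by Anderson, Lovász, Shor, Spencer, Tardos and Winograd [2]. Two chips on the same site move one step apart in opposite directions. An *honest* level sequence is exactly the labeled chip-firing of Hopkins, McConville and Propp [5], in which the chip with the larger label moves right. They showed that an even number of chips started on one site always ends up sorted.

Theorems 3.5 and 4.5 give a new statement about this process. Start $n$ labeled chips at the origin, and allow each pair to fire together at most $\mu$ times, where $\mu\le n^2$. Then the farthest a chip can be sent is $\Theta(\mu^{1/4}\sqrt n)$.

The same move appears in the carpool problem, where edges arrive online and must be oriented so as to balance in-degrees against out-degrees. Ajtai et al. [1] used it to force imbalance $\Omega(\min(n,k^{1/3}))$ with $k$ edges on $n$ vertices. Bansal, Prabhu, Singla and Sundaram [3] recently proved the matching upper bound for the greedy algorithm.

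Section 4 shares several devices with [3]. They use a one-sided quadratic potential, and in a refinement they shift coordinates so that many moves become harmless. They also compare the sums of the top coordinates with a quadratic sequence of thresholds, by adding or removing one element, as we do with tight sets in Lemma 4.4.

There are two main differences. In carpooling only a bounded gap can be widened, whereas an Elo game can widen any gap by a little. The thresholds can therefore be crossed, which is why we track the distance to $\mathcal P$. Also, counting games alone cannot give an exponent below $1/3$. The exponents $1/4$ and $1/6$ come from Lemmas 4.1–4.3, which combine the order of strength with the limit on rematches.

Finally, pairing similarly rated players inflates ratings even when nobody intends it to. Nozawa [6] quantifies this for the variance of the ratings, in a model with random results and no limit on rematches.
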